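\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Vp}{\mathcal{V}^+}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{Cost-Modified NMPC with an Inexact Model:\\ A Proof by Horizon Shortening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonlinear Model Predictive Control (NMPC) can serve as a function approximator in Reinforcement Learning. This use rests on a theorem of Gros and Zanon: with modified costs, a wrong model reproduces the optimal policy and value functions of the real system, provided that the true value function has a finite mean along the model trajectories of the optimal policy. In this paper, we give a short proof based on one inequality: shortening the horizon never increases the cost of a policy. It needs no telescopic sum, advantage function or dynamic programming theorem. The value and policy identities are obtained under the original hypothesis. So is the action-value identity, when that hypothesis holds at every state of finite optimal value. When it holds at the initial state only, we show that the action-value identity can fail, and we prove it with the hypothesis imposed on the predicted next state as well.
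\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) improves a control policy from observed transitions and costs. To that end it needs a parametrized family of policies or value functions, which should ideally contain the optimal ones.

Nonlinear Model Predictive Control (NMPC) offers such a family, and one in which constraints appear explicitly. Its predictions, however, come from a model, and the model is seldom exact. Gros and Zanon \cite[Theorem~1]{GZ} showed that the model error can be absorbed in the stage and terminal costs, as long as the true value function keeps a finite mean along the model trajectories of the optimal policy. Undiscounted counterparts are given in \cite{ZGP} for an exact model and in \cite{KZG} for an inexact one. Conditions bearing on the model instead of the cost are studied in \cite{AKZG}, and the field is surveyed in \cite{Survey}.

The proofs that we know of for an inexact model, \cite{GZ,KZG}, follow the same route. They introduce the advantage function, use a telescopic sum to write the cost of an arbitrary policy in terms of expected advantages, and minimize term by term. The computation is akin to potential-based reward shaping \cite{Ng}. The terms which are cancelled must have finite means, and the hypothesis provides this for the optimal policy only. A complete proof along these lines therefore needs a further argument for the other policies.

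In this paper, we look only at the end of the horizon. The last stage cost and the terminal cost add up, on average, to the true action-value function, which is no smaller than the terminal cost placed one stage earlier. Hence a shorter horizon never costs more, and at horizon zero the cost is the true value function. Nothing is cancelled, so that the further argument is not needed either.

The ingredients are classical. Our inequality is of the type used in the martingale criterion of optimality \cite{Davis,HM}. Comparing consecutive horizons is common in the stability theory of MPC, where the inequality runs the other way \cite{Mayne,KMST}. The contribution here is the observation that this one comparison, run backwards from the full horizon, proves the theorem and also supplies the integrability that it requires.

One part of the statement in \cite{GZ} has to be amended.\footnote{We refer throughout to the arXiv version of April 2019.} Read literally, its action-value identity is false, because a non-optimal first input can lead the model out of the set on which the hypothesis holds. We prove that identity under a condition which excludes this, and which the proof in \cite{GZ} uses tacitly. The condition is automatic if the hypothesis holds wherever the true value function is finite.

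Section~\ref{sec:main} contains the theorem and its proof, followed by a corollary on the added condition. Section~\ref{sec:cases} works out two examples, the first of which is the counterexample.

\section{Optimality by Shortening the Horizon} \label{sec:main}

Consider a Markov Decision Process with state $s$, input $a$, transitions $\PP[s_+\,|\,s,a]$, discount factor $0<\gamma\leq 1$ and stage cost $L$, the latter being infinite where a constraint is violated. As in \cite{GZ}, we assume that its optimal policy $\pi_\star$ and value functions $Q_\star,V_\star$ exist and satisfy
\begin{subequations}
\begin{align}
Q_\star(s,a) &= L(s,a)+\gamma\,\EE[V_\star(s_+)\,|\,s,a], \label{eq:B1}\\
V_\star(s) &= Q_\star(s,\pi_\star(s)) = \min_a\, Q_\star(s,a). \label{eq:B2}
\end{align}
\end{subequations}
These functions, the policies and the transition kernels are taken to be measurable. Costs may be infinite, with the usual convention $\infty-\infty=+\infty$ in sums and expectations \cite{BS}. Thus $\EE[X]<\infty$ means that the positive part of $X$ is integrable, and $|\EE[X]|<\infty$ that $X$ is integrable. Our only tool is Fubini's theorem: if a function $X$ of a finite trajectory satisfies $\EE[X]<\infty$, then $\EE[X]$ can be computed by averaging over the last state first, given the earlier ones.

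Let $\PP[\hat s_+\,|\,s,a]$ be any model, deterministic or not, and write $\Vp(s,a)=\EE[V_\star(\hat s_+)\,|\,s,a]$. The modified stage cost of \cite{GZ} is
\begin{align}
\hat L(s,a)=
\begin{cases}
Q_\star(s,a)-\gamma\Vp(s,a) & \text{if } |\Vp(s,a)|<\infty,\\
\infty & \text{otherwise.}
\end{cases}
\label{eq:Lhat}
\end{align}
For a policy $\pi$, let $\hat s_0=s,\hat s_1,\ldots$ be the model trajectory under the inputs $a_k=\pi(\hat s_k)$. Its cost over a horizon $N\geq 0$ is
\begin{align}
\hat V_N^\pi(s)=\EE_\pi\bigg[\gamma^N V_\star(\hat s_N)+\sum_{k=0}^{N-1}\gamma^k\hat L(\hat s_k,a_k)\bigg]. \label{eq:cost}
\end{align}
The optimal value function and, for $N\geq1$, the action-value function of this problem are
\begin{subequations}
\label{eq:VQ}
\begin{align}
\hat V_N(s) &= \inf_\pi\,\hat V_N^\pi(s), \label{eq:Vhat}\\
\hat Q_N(s,a) &= \hat L(s,a)+\gamma\,\EE[\hat V_{N-1}(\hat s_+)\,|\,s,a]. \label{eq:Qhat}
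\end{align}
\end{subequations}
Finally, following \cite{KZG}, let
\begin{align}
\cS_N=\big\{\,s \ :\ |\EE_{\pi_\star}[V_\star(\hat s_k)]|<\infty,\ \ k=0,\ldots,N\,\big\}. \label{eq:SN}
\end{align}
The hypothesis of \cite{GZ} is $s\in\cS$, where $\cS=\bigcap_N\cS_N$. We can now state the theorem, on the possibly larger set $\cS_N$.

\vspace{0.2cm}
\begin{theorem}[after Gros and Zanon] \label{thm:main}
Let $N\geq1$ and $s\in\cS_N$. Then:
\begin{itemize}
\item[(i)] $\hat V_N(s)=V_\star(s)$.
\item[(ii)] The policy $\pi_\star$ is optimal in \eqref{eq:Vhat}, and for every optimal $\hat\pi$ the input $\hat\pi(s)$ minimizes $Q_\star(s,\cdot)$. Hence $\hat\pi(s)=\pi_\star(s)$, up to ties in \eqref{eq:B2}.
\item[(iii)] $\hat Q_N(s,a)=Q_\star(s,a)$ for every input $a$ satisfying $|\Vp(s,a)|<\infty$ and
\begin{align}
\PP[\hat s_+\in\cS_{N-1}\,|\,s,a]=1. \label{eq:next}
\end{align}
\end{itemize}
\end{theorem}
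\vspace{0.2cm}

\begin{IEEEproof}
Suppose that $\hat V^\pi_{n+1}(s)<\infty$. Then $\hat L(\hat s_n,a_n)<\infty$ almost surely, so that $\hat L+\gamma\Vp=Q_\star$ at $(\hat s_n,a_n)$ by \eqref{eq:Lhat}. Averaging over $\hat s_{n+1}$ and using \eqref{eq:B2} gives
\begin{align}
\hat V^\pi_{n+1}(s)&=\EE_\pi\bigg[\gamma^n Q_\star(\hat s_n,a_n)+\sum_{k=0}^{n-1}\gamma^k\hat L(\hat s_k,a_k)\bigg]\nonumber\\
&\geq \hat V^\pi_n(s), \label{eq:step}
\end{align}
with equality if $\pi=\pi_\star$. In particular $\hat V^\pi_n(s)<\infty$, and the step can be repeated. Whenever $\hat V_N^\pi(s)<\infty$, we thus have
\begin{align}
\hat V^\pi_N(s)\geq\cdots\geq\hat V^\pi_1(s)=Q_\star(s,\pi(s))\geq V_\star(s), \label{eq:chain}
\end{align}
with equality throughout if $\pi=\pi_\star$.

The cost of $\pi_\star$ is finite: by \eqref{eq:SN} the $V_\star(\hat s_k)$ are integrable, hence so are their conditional means, and hence so are the stage costs $V_\star(\hat s_k)-\gamma\Vp(\hat s_k,a_k)$. By \eqref{eq:chain}, $\pi_\star$ therefore costs $V_\star(s)$, no policy costs less, and a policy with the same cost has $Q_\star(s,\pi(s))=V_\star(s)$. This proves (i) and (ii).

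Under \eqref{eq:next}, $\hat V_{N-1}(\hat s_+)=V_\star(\hat s_+)$ almost surely, by (i) if $N>1$ and by definition if $N=1$. Then \eqref{eq:Qhat} reads $\hat Q_N=\hat L+\gamma\Vp=Q_\star$ at $(s,a)$, which is (iii).
\end{IEEEproof}

\vspace{0.2cm}
The passage from (i) to (iii) is the one made in \cite{GZ}. It applies (i) at $\hat s_+$, although condition \eqref{eq:next} is not stated there. The following corollary, which plays no part in the proof above, tells when this condition is free and when it is unavoidable.

\vspace{0.2cm}
\begin{Corollary} \label{cor:next}
Let $N\geq 1$ and $|\Vp(s,a)|<\infty$.
\begin{itemize}
\item[(a)] If $N=1$, or if $\cS$ contains every state at which $V_\star$ is finite, then \eqref{eq:next} holds.
\item[(b)] Suppose that each model transition has finitely many outcomes, that the minimizer in \eqref{eq:B2} is unique wherever $V_\star$ is finite, and that the infimum defining $\hat V_{N-1}$ is attained. If $\hat Q_N(s,a)=Q_\star(s,a)$ and this value is finite, then \eqref{eq:next} holds.
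\end{itemize}
\end{Corollary}
\vspace{0.2cm}

\begin{IEEEproof}
Since $\Vp(s,a)$ is finite, $V_\star(\hat s_+)$ is finite almost surely, i.e. $\hat s_+\in\cS_0$. This gives (a), and also (b) for $N=1$.

Let $N>1$ in (b). The derivation of \eqref{eq:chain} did not use \eqref{eq:SN}, so $\hat V_{N-1}\geq V_\star$ at all states. By \eqref{eq:Lhat} and \eqref{eq:Qhat}, these two functions have the same finite mean at $\hat s_+$. They are therefore equal and finite at each outcome $x$ of positive probability. Let $\pi$ attain $\hat V_{N-1}(x)$. All members of the chain \eqref{eq:chain}, started at $x$ with horizon $N-1$, then equal $V_\star(x)$. As there are finitely many trajectories, every cost term is finite on each of them, including $V_\star(\hat s_n)$ for $n\leq N-1$. Equality in \eqref{eq:step} now forces $Q_\star(\hat s_n,a_n)=V_\star(\hat s_n)$, and hence $a_n=\pi_\star(\hat s_n)$, for $n<N-1$. These trajectories are thus the ones of $\pi_\star$, and $x\in\cS_{N-1}$.
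\end{IEEEproof}

\vspace{0.2cm}
Some comments on the scope of these results are in order.
\begin{itemize}
\item If the hypothesis of \cite{GZ} is understood as a standing assumption on all states of finite optimal value, then Theorem~\ref{thm:main} and Corollary~\ref{cor:next}(a) give all three identities with no added condition. The models in Corollary~\ref{cor:next}(b) include the deterministic models and scenario trees to which \cite{GZ} applies the theorem.
\item Inequality \eqref{eq:step} only requires $a_n$ to be determined by $\hat s_0,\ldots,\hat s_n$. The theorem is therefore unchanged if \eqref{eq:Vhat} ranges over time-varying or history-dependent policies or, for a deterministic model, over the input sequences of an NMPC scheme.
\item Equation \eqref{eq:B1} is never used, so $\gamma$ can be replaced by any positive number in \eqref{eq:Lhat}--\eqref{eq:VQ}. Replacing it by $1$ gives the undiscounted result \cite[Theorem~1]{KZG}, again with condition \eqref{eq:next} in the action-value identity.
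\end{itemize}

\section{Analytical Case Studies} \label{sec:cases}

We turn to two examples in which everything can be computed by hand. In both, $\gamma<1$, the real system is $s_+=0$, and $L\geq0$ vanishes at $s=0$, $a=0$. Consequently $V_\star(0)=0$ and $Q_\star=L$.

\subsection{Condition \eqref{eq:next} under a State Constraint}

Let $s,a\in\mathbb{R}$, with $L(s,a)=a^2$ for $|s|\leq1$ and $L(s,a)=\infty$ otherwise. Then $\pi_\star=0$, and $V_\star$ is zero on $[-1,1]$ and infinite elsewhere. Take the model
\begin{align*}
\hat s_+=2s+a .
\end{align*}
Under $\pi_\star$ the predicted state doubles at each step, so that $\cS_N=[-2^{-N},2^{-N}]$ and $\cS=\{0\}$. For $|x|\leq 1$,
\begin{align*}
\hat V_1(x)=\min\{a^2 : |2x+a|\leq1\}=\max(0,2|x|-1)^2 .
\end{align*}
At the state $0\in\cS$, every input with $|a|\leq1$ has $\Vp(0,a)=0$, and thus meets the requirements stated in \cite[Theorem~1(iii)]{GZ}. Nevertheless,
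\begin{align*}
\hat Q_2(0,a)=Q_\star(0,a)+\gamma\max(0,2|a|-1)^2 .
\end{align*}
For instance, $\hat Q_2(0,1)=1+\gamma$ whereas $Q_\star(0,1)=1$. Among these inputs the identity holds exactly for $|a|\leq1/2$, which is condition \eqref{eq:next}.

The example also rules out a tempting shortcut, which is to declare $V_\star$ a fixed point of the Bellman operator of the model and to invoke dynamic programming. Here $\hat V_1(1)\neq V_\star(1)$, and the state $1$ is reached from $\cS$ in one step.

\subsection{A Finite Cost with Non-Integrable Terms}

Let $s=(x,y)\in\mathbb{R}^2$ and $L(s,a)=y^2+a^2$, so that $\pi_\star=0$ and $V_\star(s)=y^2$. Take the model
\begin{align*}
\hat x_+=a\zeta,\qquad \hat y_+=x,
\end{align*}
where the noise $\zeta$ is drawn independently at each step and $\EE[\zeta^2]=\infty$. Then $\cS=\mathbb{R}^2$ and $\hat L(s,a)=y^2+a^2-\gamma x^2$. Starting from the origin, the constant policy $\pi=1$ costs
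\begin{align*}
\hat V_2^\pi(0)=\EE\big[\,1+\gamma(1-\gamma\zeta_0^2)+\gamma^2\zeta_0^2\,\big]=1+\gamma .
\end{align*}
The second stage cost has mean $-\infty$ and the terminal cost has mean $+\infty$. Hence the expectation in \eqref{eq:cost} cannot in general be split into its terms, even if $\cS$ is the whole state space and the policy has a finite cost. Inequality \eqref{eq:step} keeps the sum under one expectation and applies as it stands: the chain \eqref{eq:chain} reads $1+\gamma\geq1\geq0$.

\section{Conclusions}

We have derived the cost-modification theorem of Gros and Zanon from a single comparison between consecutive horizons. The value and policy identities need only the original finiteness hypothesis, restricted to the prediction horizon. The action-value identity follows when the predicted next state satisfies that hypothesis over the remaining horizon, and a scalar example shows that this requirement cannot be dropped.

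\begin{thebibliography}{11}

\bibitem{GZ}
S.~Gros and M.~Zanon, ``Data-driven economic NMPC using reinforcement learning,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~2, pp.~636--648, 2020. arXiv:1904.04152.

\bibitem{ZGP}
M.~Zanon, S.~Gros, and M.~Palladino, ``Stability-constrained Markov decision processes using MPC,'' \emph{Automatica}, vol.~143, 110399, 2022.

\bibitem{KZG}
A.~B. Kordabad, M.~Zanon, and S.~Gros, ``Equivalence of optimality criteria for Markov decision process and model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~2, pp.~1149--1156, 2024. arXiv:2210.04302.

\bibitem{AKZG}
A.~S. Anand, A.~B. Kordabad, M.~Zanon, and S.~Gros, ``Optimality conditions for model predictive control: Rethinking predictive model design,'' arXiv:2412.18268.

\bibitem{Survey}
R.~Reiter \emph{et al.}, ``Synthesis of model predictive control and reinforcement learning: Survey and classification,'' arXiv:2502.02133.

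\bibitem{Ng}
A.~Y. Ng, D.~Harada, and S.~Russell, ``Policy invariance under reward transformations: Theory and application to reward shaping,'' in \emph{Proc. 16th Int. Conf. Machine Learning}, 1999, pp.~278--287.

\bibitem{Davis}
M.~H.~A. Davis, ``Martingale methods in stochastic control,'' \emph{Lecture Notes in Control and Information Sciences}, vol.~16, pp.~85--117, 1979.

\bibitem{HM}
O.~Hern\'andez-Lerma and M.~Mu\~noz de Ozak, ``Discrete-time Markov control processes with discounted unbounded costs: Optimality criteria,'' \emph{Kybernetika}, vol.~28, no.~3, pp.~191--212, 1992.

\bibitem{Mayne}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol.~36, no.~6, pp.~789--814, 2000.

\bibitem{KMST}
A.~B. Kordabad, R.~Majumdar, S.~Soudjani, and A.~Taheri, ``Rethinking terminal conditions in model predictive control with Lean verification,'' arXiv:2612.39465.

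\bibitem{BS}
D.~P. Bertsekas and S.~E. Shreve, \emph{Stochastic Optimal Control: The Discrete-Time Case}. New York: Academic Press, 1978.

\end{thebibliography}

\end{document}
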